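# How Many State Variables Does a Recursive Contract Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Marcet and Marimon (2019) summarize the history of a contract by finitely many state and co-state variables. We ask how small such a summary can be, and for which forward-looking constraints one exists. Shocks follow a finite Markov chain with full support, and we admit any bounded state with Lipschitz transition and policy functions. The least number of state variables then lies between $D$ and $16D+1$, where $D$ is a fractal dimension of the set of continuation plans. We draw two consequences. First, let a constraint weight the future by $\beta^nk_n$, where $k$ is a summable mixture of geometric sequences. Consider strongly concave problems without natural states in which a payment with a smooth cost can relax the constraint. All of them have a finite-dimensional state if and only if $k$ decays exponentially. Otherwise a linear-quadratic contract with two shock values has none. Second, in Marcet and Marimon's Ramsey problem with an $M$-period bond, with small binary i.i.d. shocks and a debt limit of the same order, the least number of endogenous state variables is exactly $M$. Their formulation uses $2M$.

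JEL classification: C61, C63, D86, H63

Key words: Recursive contracts, forward-looking constraints, state variables, lower bounds, long bonds.

## 1 Introduction

A dynamic contract is tractable when its history can be replaced by a few numbers. Marcet and Marimon (2019), henceforth MM, obtain such numbers from past Lagrange multipliers. They treat constraints that look one period ahead and constraints on a geometrically discounted sum. Each contributes one co-state variable. Other finite horizons are handled by carrying lags. For a government issuing an $M$-period bond this gives $2M+1$ variables, including the current shock, or 81 for a ten-year bond in a quarterly model.

These counts are upper bounds. A different choice of state might do much better, and it might work for constraints whose multipliers cannot be aggregated at all. With finitely many shocks, counting linearly independent commitments does not settle the matter. Only countably many histories occur, and one real variable can hold the last $M$ shocks for any $M$.

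We identify the quantity that does settle it, up to a universal factor. Each history leaves a continuation plan, and $D$ measures the dimension of the set of these plans. Theorem 1 shows that every Lipschitz recursive formulation has at least $D$ state variables, and that one exists with at most $16D+1$. The lower bound also applies to strongly concave reformulations within MM's class that have bounded shadow prices (Proposition 1).

Theorem 2 locates the horizons to which recursive formulations extend. It concerns strongly concave problems in which a constraint with weights $\beta^nk_n$ can be relaxed at a smooth cost. If $k$ decays exponentially, an exact finite-dimensional formulation exists, even when no finite set of linear aggregates of past multipliers suffices. Among summable mixtures of geometric sequences this is the exact boundary. For every other such mixture, including $k_n=(1+n)^{-2}$, a simple contract with two shock values has $D=\infty$.

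Theorem 3 treats MM's long-bond economy with small binary i.i.d. shocks and a debt limit of the same order. There, 81 variables can be lowered to 41 and no further.

Section 2 gives the definitions and the two examples. Sections 3 and 4 state the results, and the longer proofs are in the Appendix. Section 5 discusses earlier work and Section 6 lists what remains open.

## 2 Counting state variables

### 2.1 Recursive formulations and continuation plans

The shock $s_t$ is a Markov chain on a finite set $S$, with all transition probabilities at least $q>0$ and with $s_0$ given. The discount factor is $\beta\in(0,1)$. A history is $w=s^t=(s_0,\dots,s_t)$. If $\sigma$ is a word of $|\sigma|\ge0$ further shocks, $w\sigma$ is the extended history. A *policy* is a bounded function $y$ from histories to a Euclidean space, and $y_t=y(s^t)$. The letter $C$ denotes constants that may change from line to line.

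**Definition 1.** A *recursive formulation of $y$ with $d$ state variables* is a bounded process $z_t=z(s^t)\in\mathbb R^d$ such that, at every history,

$$y_t=\psi(z_t,s_t),\qquad z_{t+1}=f(z_t,s_t,s_{t+1}),$$

where $\psi$ and $f$ are Lipschitz in $z$. The least such $d$ is $d(y)$, and $d(y)=\infty$ if there is none.

The current shock is not counted. The state may consist of stocks, multipliers, promises or anything else. Since Lipschitz maps extend from arbitrary subsets of $\mathbb R^d$, it is enough to define $\psi$ and $f$ at the states that are reached. Some regularity is indispensable, for otherwise the whole history could be written in the digits of one number.

**Definition 2.** Let $N(n,\varepsilon)$ be the least size of a set of histories that contains, for every history $w$, some $\tilde w$ with $|y(w\sigma)-y(\tilde w\sigma)|\le\varepsilon$ for all $|\sigma|\le n$. The *continuation dimension* of $y$ is

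$$D(y)=\lim_{\eta\downarrow0}\ \limsup_{m\to\infty}\frac{\log_2N(\lfloor\eta m\rfloor,2^{-m})}{m}\in[0,\infty].$$

The outer limit exists by monotonicity. Roughly, $D(y)$ is the number of bits about the past that are needed for each bit of accuracy about the near future.

### 2.2 Example 1: A constraint with a general horizon

Let $k=(k_n)_{n\ge1}$ be nonnegative and summable, and consider

$$\mathbf P_k:\qquad\max_{a_t\in A,\ e_t\in\mathbb R}\ \mathrm E_0\sum_{t\ge0}\beta^t\,[u(a_t,s_t)-\chi(e_t,s_t)]$$

$$\text{s.t.}\quad e_t+h_1(a_t,s_t)+\mathrm E_t\sum_{n\ge1}\beta^nk_n\,h_0(a_{t+n},s_{t+n})\ge0,\qquad t\ge0.\tag{1}$$

MM's two types of constraint have $k=(1,0,0,\dots)$ and the non-summable $k=(1,1,\dots)$. The variable $e_t$ is a current payment that relaxes the constraint at cost $\chi$.

Our lower bound uses one instance, the *cohort contract*. An employer must give each entering cohort a fixed utility $\bar v$. It can pay cash, at a marginal cost of funds $s_t\in\{1,2\}$. It can also promise a common amenity $a$, which the fraction $k_n$ of the cohort still present after $n$ periods will enjoy. Thus

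$$u=-a^2/2,\quad \chi=se,\quad h_0=a,\quad h_1=-\bar v,\quad A=\Big[0,\,2\sum_n k_n\Big].$$

Substituting (1) into the objective gives the solution

$$a_t=\sum_{n=1}^tk_ns_{t-n}.\tag{2}$$

If workers have different retention rates $\rho$, then

$$k_n=\int\rho^n\,\lambda(d\rho)\quad\text{for a finite positive measure }\lambda\text{ on }(0,1).\tag{3}$$

The hyperbolic weights $k_n=(1+cn)^{-\alpha}$, with $c>0$ and $\alpha>1$, have this form.

### 2.3 Example 2: A Ramsey problem with a long bond

In MM's Section 5, a government issues $M$-period bonds and never repurchases them. It maximizes $\mathrm E_0\sum_t\beta^t[u(c_t)+v(c_t+g_t)]$ subject to

$$\beta^Mb_{t+1}\,\mathrm E_tu'(c_{t+M})=u'(c_t)\,b_{t-M+1}-R(c_t,g_t).\tag{4}$$

Here $R(c,g)=cu'(c)+(c+g)v'(c+g)$ is the primary surplus in utility units. MM's state consists of $M$ bond vintages, $M$ lagged multipliers and the expenditure shock $g_t$.

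## 3 The relationship between dimension and recursive formulations

### 3.1 Lower bounds (Necessity)

**Lemma 1.**

*(i) Let $\zeta$ be a bounded map from histories to $\mathbb R^d$, and let $\Lambda\ge1$. Suppose that*

$$|y(w\sigma)-y(\tilde w\sigma)|\le C\Lambda^{|\sigma|}\,|\zeta(w)-\zeta(\tilde w)|$$

*for all $\sigma$, whenever $w$ and $\tilde w$ end in the same shock. Then $D(y)\le d$.*

*(ii) Let $y^1$ be a coordinate of $y$, and let $\sigma_1,\dots,\sigma_r$ be words. If the closure of $\{(y^1(w\sigma_1),\dots,y^1(w\sigma_r)):w\text{ a history}\}$ has nonempty interior, then $D(y)\ge r$.*

**Proof:** In (i), group histories by their last shock and by a grid on the range of $\zeta$. This gives $N(n,\varepsilon)\le C(\Lambda^n/\varepsilon)^d$ for $\varepsilon\le1$. The lim sup in Definition 2 is then at most $d(1+\eta\log_2\Lambda)$. In (ii), comparing volumes gives $N(n,\varepsilon)\ge\varepsilon^{-r}/C$ for $n\ge\max_i|\sigma_i|$. ■

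Part (i) gives $D(y)\le d(y)$. It also covers concave programs whose policy functions are not known to be Lipschitz.

Take MM's problem $\mathbf{PP}_\mu$, with natural state $x\in X\subset\mathbb R^n$ and return functions $h_0^0,\dots,h_0^l$. After normalization it has $l$ co-states. Assume their A4–A6: bounded concave returns and constraint functions, convex feasible sets and a linear law of motion. For a feasible plan, let $U$ be the expected discounted sum of $h_0^0$. Let $\omega\in\mathbb R^l$ collect the values of the other returns over their respective horizons.

Let $y$ be a group of coordinates of the optimal action. We call the solution *regular in $y$* if two conditions hold.

**R1.** For some $c>0$, the function $h_0^0+c|y|^2$ is concave.

**R2.** The states $x_w$ are bounded. There are bounded shadow prices $(\pi_w,p_w)\in\mathbb R^l_+\times\mathbb R^n$ such that the continuation at $w$ maximizes $U+\pi_w\cdot\omega-p_w\cdot x$ over all $x\in X$ and all plans feasible from $x$ and the current shock.

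In MM's approach, $\pi_w$ is the co-state divided by its zeroth coordinate, and $p_w$ is a supergradient of the normalized value function. The case $l=0$ is a standard concave program, whose states may be promised utilities.

**Proposition 1.** *If the solution is regular in $y$, then $n+l\ge D(y)$.*

**Proof:** Let $w$ and $\tilde w$ end in the same shock, and let $\Delta$ denote differences between their continuations. Put $\|\Delta y\|^2=\mathrm E\sum_j\beta^j|\Delta y_j|^2$.

The average of the two continuations is feasible from the average state. Its $\omega$ is at least the average $\omega$, and its $U$ exceeds the average $U$ by at least $c\|\Delta y\|^2/4$. Apply R2 to this plan at $w$ and at $\tilde w$, and add:

$$c\|\Delta y\|^2\le\Delta\pi\cdot\Delta\omega-\Delta p\cdot\Delta x\le\tfrac14|\Delta\zeta|^2,\qquad\zeta=(\pi+\omega,\ x-p).$$

The map $\zeta$ is bounded, and $\|\Delta y\|^2\ge(\beta q)^{|\sigma|}|y(w\sigma)-y(\tilde w\sigma)|^2$. Lemma 1(i) applies. ■

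### 3.2 Constructing a state (Sufficiency)

**Theorem 1.** *Every policy satisfies*

$$D(y)\le d(y)\le16D(y)+1.$$

*In particular, $y$ has a recursive formulation if and only if $D(y)<\infty$.*

**Proof:** See Appendix A.

The constant does not depend on $\beta$ or on the shock process. The obvious candidate for a state is the continuation plan itself, but a set of finite fractal dimension need not have bi-Lipschitz Euclidean coordinates. We instead store a hierarchy of increasingly accurate approximations to earlier continuation plans. Finer approximations are refreshed less often and sit in less significant digits of the state. Their digits move up one place per period, which makes the transition Lipschitz.

## 4 The number of state variables in the two examples

### 4.1 General horizons

We make the following assumptions about $\mathbf P_k$. The cohort contract satisfies them.

**K1.** $A$ is a compact convex subset of a Euclidean space. Each $u(\cdot,s)$ is continuous and strongly concave.

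**K2.** Each $h_0(\cdot,s)$ and $h_1(\cdot,s)$ is concave and Lipschitz.

**K3.** Each $\chi(\cdot,s)$ is convex and nondecreasing, with a Lipschitz derivative.

By K3 we may let (1) hold with equality. The optimal policy $y=(a,e)$ is then unique.

**Theorem 2.** *Let $k$ be nonnegative and summable.*

*(i) If $k_n\le C\rho^n$ for some $\rho<1$, the optimal policy of every $\mathbf P_k$ satisfying K1–K3 has a recursive formulation.*

*(ii) If $k$ has the form (3) and does not decay exponentially, the amenity policy of the cohort contract has $D(a)=\infty$. It has no recursive formulation, and no $\mathbf{PP}_\mu$ produces it as part of a solution that is regular in $a$.*

*(iii) If $k$ has the form (3) and $\lambda$ consists of $r$ atoms, then $r$ state variables suffice under K1–K3. There is $\eta_r>0$ such that the cohort contract needs $r$ whenever all the atoms exceed $1-\eta_r$.*

**Proof:** See Appendix B.

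For instance, let $\lambda$ be uniform on $(0,0.9)$. The multiplier method then calls for a continuum of co-states, one for each retention rate. By part (i), finitely many state variables reproduce the optimum exactly.

Finiteness of $S$ is essential for this. If $s_t$ ranged over an interval, the next $r$ amenities in (2) would fill an open set for every $r$. They could not be Lipschitz functions of fewer than $r$ variables.

### 4.2 Long bonds

For Example 2 we assume the following.

**B1.** The functions $u$ and $v$ are $C^4$, and $u'>0$. Consumption is restricted to a compact interval $\mathcal C$ on which $R_c(\cdot,\bar g)\ne0$. The budget balances at an interior point: $R(\bar c,\bar g)=0$.

**B2.** Define $W$ by $W(R(c,g),g)=u(c)+v(c+g)$. At $(0,\bar g)$, $W_{RR}<0$ and $W_{Rg}\ne0$.

**B3.** Expenditure is $g_t=\bar g+\varepsilon\tau s_t$, where the $s_t=\pm1$ are i.i.d. and equally likely, and $0<\tau<|W_{RR}/W_{Rg}|$. There is no initial debt, and issues satisfy $|b_{t+1}\mathrm E_tu'(c_{t+M})|\le\varepsilon$.

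B2 says that the marginal cost of raising a surplus is increasing and depends on expenditure. Risk aversion is allowed, so (4) is a genuinely forward-looking constraint. For example, B1–B2 hold with $u(c)=\log c$, $v(e)=-e^2/2$, $\bar g\in(0,1)$ and $\bar c=1-\bar g$.

**Theorem 3.** *Fix $M\ge1$ and $\beta$, and assume B1–B3. For all sufficiently small $\varepsilon>0$ the Ramsey plan is unique, and its consumption policy satisfies $d(c)=D(c)=M$.*

**Proof:** See Appendix C.

The lag alone does not force this count, since any function of the last $M$ shocks has $D=0$. What forces it is tax smoothing. Each vintage of debt carries old shocks forward so persistently that two shock values make its reachable levels dense in an interval.

## 5 Related work

Later work has extended MM's method to flat frontiers and non-differentiable values (Cole and Kubler (2012), Marimon and Werner (2021)). It has also been extended to recursive preferences, incentive constraints and lotteries (Pavoni, Sleet and Messner (2018), Bloise and Siconolfi (2022), Shen, Kübler and Zhou (2026)). These papers construct sufficient states. We know of no lower bound in this literature that holds across nonlinear choices of state. The division of the no-buyback economy into $M$ interleaved cycles was noted by Faraglia, Marcet, Oikonomou and Scott (2019). Given that observation, the substance of Theorem 3 is its lower bound.

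For linear recursions, the minimal dimension is the rank of the Hankel matrix $(k_{i+j})$, by Kronecker's theorem. Xu (2026) applies this rank to the recursive evaluation of weighted streams. Zhou, Gao and Li (2026) study minimal linear realizations of history dependence, and Song (2026) studies the state needed to approximate power-law memory. Theorem 2 shows that with finite shocks and nonlinear states, finite Hankel rank is not necessary. Theorem 1 supplies the criterion that replaces it. It is a metric counterpart of Nerode's (1958) characterization of finite automata by their continuations.

Several tools come from elsewhere.

- Montrucchio and Sorger (1996) and Mitra (1998) relate the complexity of deterministic optimal paths to discounting and dimension. The variable $\zeta$ in Proposition 1 is Minty's (1962) parametrization of a monotone graph.
- Zones of doubling length, refreshed at halving frequencies, go back to Hennie and Stearns (1966). Projection theorems such as Hunt and Kaloshin's (1999) give only Hölder inverses, so they do not yield Theorem 1.
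- The covering argument for Theorem 2(i) follows the proofs that delay equations have finite-dimensional invariant sets (Mallet-Paret (1976)).
- The closest precedents for Lemma 2 below are Kovač and Tao (2025), for the weights $1/n$, and Hare and Sidorov (2015), for finitely many geometric rates near one. Lemma 2 covers all summable mixtures with enough support near one.

## 6 Concluding remarks

With finitely many shocks, the dimension of a contract's continuation plans determines the size of its smallest Lipschitz state, up to a universal factor.

Three questions remain open. We do not know the best constant in Theorem 1, and the state constructed there is an existence device rather than an algorithm. We do not know whether Theorem 2(i) survives without the smooth payment in K3. Finally, Theorem 3 does not determine the count for large or persistent shocks.

## APPENDIX

### Appendix A. Proof of Theorem 1

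Only the upper bound remains. Let $D=D(y)<\infty$ and $d=\lfloor16D\rfloor+1$, and choose $D'\in(D,d/16)$. By Definition 2, every sufficiently large even integer $L$ satisfies

$$N(n,2^{-Ln})\le2^{D'Ln}\qquad\text{for all }n\ge1.$$

**Step 1: Representatives.** For each level $\kappa\ge0$, put $T_\kappa=2^\kappa$ and $n_\kappa=12T_\kappa$. Take a set of histories attaining $N(n_\kappa,2^{-Ln_\kappa})$, and add the initial history $s^0$ to it. Let $\mathrm{rep}_\kappa(w)$ be a member that approximates $w$ as in Definition 2, with $\mathrm{rep}_\kappa(s^0)=s^0$.

Give the members distinct codes of $T_\kappa$ letters, from an alphabet of size $Q=\lceil2^{12D'L}\rceil+1$. Attach to each letter a flag saying whether it begins a code.

Fix a sequence of shocks, and set $s^t=s^0$ for $t\le0$. Define $\hat w_{\kappa,i}=s^0$ for $i\le0$. For $i\ge1$ define

$$\hat w_{\kappa,i}=\mathrm{rep}_\kappa(\hat w_{\kappa+1,i'}\,\sigma),\qquad i'=\lfloor i/2\rfloor-5,\tag{5}$$

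where $\sigma$ lists the shocks at the positive dates in $(i'T_{\kappa+1},\,iT_\kappa]$. The recursion terminates because $i'<i$. Formula (5) also holds for $i\le0$.

The interval just used has length $10T_\kappa$ or $11T_\kappa$, and $11T_\kappa+n_\kappa\le n_{\kappa+1}$. Induction on $i$ therefore gives, for $|\sigma'|\le n_\kappa$,

$$|y(s^{iT_\kappa}\sigma')-y(\hat w_{\kappa,i}\,\sigma')|\le\sum_{\kappa'\ge\kappa}2^{-Ln_{\kappa'}}\le2\cdot2^{-Ln_\kappa}.\tag{6}$$

**Step 2: A tape.** Let the stream $(\ell^\kappa_t)_{t\in\mathbb Z}$ spell the code of $\hat w_{\kappa,i}$ at dates $iT_\kappa,\dots,(i+1)T_\kappa-1$. Then $\ell^\kappa_t$ depends only on $s^t$.

The tape at date $t$ has cells $j=1,2,\dots$. Cell $j$ holds:

- the shocks of dates $t-2j+2$ and $t-2j+1$, with blanks for dates $\le0$;
- the flagged letter $\ell^\kappa_{t-8T_\kappa+j}$, for each $\kappa$ with $2T_\kappa<j\le8T_\kappa$.

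At most two levels use a given cell. So each cell has at most $(|S|+1)^2(2Q)^2$ possible contents.

*Claim 1. The first $j$ cells at $t+1$ are determined by $s_{t+1}$ and the first $j+1$ cells at $t$, through a rule independent of $t$.*

This is clear for the shocks. A level-$\kappa$ letter in cell $j<8T_\kappa$ is copied from cell $j+1$. It remains to find the new letter $\ell^\kappa_{t+1}$ from the first $8T$ cells, where $T=T_\kappa$.

Cells $4T+1,\dots,8T$ hold stream $\kappa+1$ for the dates in $(t-12T,\,t-8T]$. Its flags reveal $t$ modulo $2T$. Let $i=\lfloor(t+1)/T\rfloor$. The code of $\hat w_{\kappa+1,i'}$ has length $2T$ and starts at $(i-11)T$ or $(i-10)T$. Since $iT-1\le t<(i+1)T$, it lies within those dates, at a position known from $t$ modulo $2T$.

The word $\sigma$ in (5) is read from the first $8T$ cells and $s_{t+1}$. Thus (5) determines $\hat w_{\kappa,i}$, and hence $\ell^\kappa_{t+1}$.

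*Claim 2. If the tapes of $w$ and $\tilde w$ agree in their first $j$ cells, then $|y(w)-y(\tilde w)|\le C2^{-3Lj/2}$.*

For $j<4$, use the boundedness of $y$. Otherwise choose $T=T_\kappa$ with $4T\le j<8T$. Cells $2T+1,\dots,4T$ hold stream $\kappa$ for the dates in $(t-6T,\,t-4T]$, so they contain a complete code. Fewer than $6T$ shocks have occurred since that code started, and all of them are in the first $3T$ cells.

By (6), $y(w)$ and $y(\tilde w)$ are both within $2\cdot2^{-12LT}$ of the same value. Since $12T>3j/2$, the claim follows.

**Step 3: Euclidean coordinates.** Let $K=2^{3L/2-1}$. The binary logarithm of the number of cell contents is at most $24D'L+O(1)$, and $24D'<3d/2$. For large $L$ we can therefore label the possible contents of each cell by distinct vectors in $\{0,\dots,K-1\}^d$.

Let $X_t(j)$ be the label in cell $j$, and set

$$z_t=\sum_{j\ge1}(2K)^{-j}X_t(j).$$

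If two tapes first differ in cell $j$, then

$$\tfrac12(2K)^{-j}\le|\Delta z|_\infty\le K(2K)^{-j}.$$

So $z_t$ determines the tape. By Claim 1, $z_{t+1}$ is a Lipschitz function of $z_t$ for each $s_{t+1}$. Since $2K=2^{3L/2}$, Claim 2 makes $y_t$ a Lipschitz function of $z_t$. ■

### Appendix B. Proof of Theorem 2

**Optimality conditions.** Let $e_t(\mathbf a)$ be the payment that makes (1) bind under the plan $\mathbf a$. It is bounded and convex in $\mathbf a$. The resulting objective is strictly concave, and it is continuous in the product topology. It therefore has a unique maximizer $\mathbf a^*$. Put $\gamma_t=\chi'(e_t(\mathbf a^*),s_t)$, which is bounded and nonnegative, and put $\gamma_t=0$ for $t<0$.

Define $\mathcal L(\mathbf a)=\mathrm E_0\sum_t\beta^t[u(a_t,s_t)-\gamma_te_t(\mathbf a)]$. By concavity and K3, moving a fraction $\theta$ of the way from $\mathbf a^*$ to $\mathbf a$ changes the objective by at least $\theta[\mathcal L(\mathbf a)-\mathcal L(\mathbf a^*)]-C\theta^2$. Hence $\mathbf a^*$ maximizes $\mathcal L$. Collecting terms by date, $a_t^*$ maximizes

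$$u(a,s_t)+\mu_th_0(a,s_t)+\gamma_th_1(a,s_t),\qquad\mu_t=\sum_{n\ge1}k_n\gamma_{t-n}.\tag{7}$$

The commitments inherited at $w=s^t$ are $\nu_j(w)=\sum_{n\ge1}k_{n+j}\gamma_{t-n}$, for $j\ge0$. They satisfy

$$\mu_{t+j}=\nu_j+\sum_{n=1}^jk_n\gamma_{t+j-n}.$$

Compare the continuations of two histories that end in the same shock. Strong concavity in (7) gives, for some $c>0$ and at every node $j$ periods later,

$$c|\Delta a_j|^2\le\Delta\mu_j\,\Delta h_{0,j}+\Delta\gamma_j\,\Delta h_{1,j}.$$

Take the expected discounted sum and use (1) with equality:

$$c\|\Delta a\|^2\le\mathrm E\sum_j\beta^j\Delta\nu_j\,\Delta h_{0,j}-\mathrm E\sum_j\beta^j\Delta\gamma_j\,\Delta e_j.$$

Here $\|\Delta a\|^2=\mathrm E\sum_j\beta^j|\Delta a_j|^2$. Convexity of $\chi$ gives $\Delta\gamma_j\Delta e_j\ge0$. By K2 and Cauchy–Schwarz, $\|\Delta a\|\le C\sup_j|\Delta\nu_j|$ and $|\Delta e_0|\le C\|\Delta a\|$. With K3 we obtain

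$$|\Delta y_0|+|\Delta\gamma_0|\le C\sup_j|\Delta\nu_j|.\tag{8}$$

**Proof of (i).** Fix $\theta\in(\rho,1)$. Let $\xi(s^t)=(\gamma_{t-1},\gamma_{t-2},\dots)$, with norm $\|\xi\|=\sup_{n\ge1}\theta^n|\gamma_{t-n}|$. Exponential decay gives $\sup_j|\Delta\nu_j|\le C\|\Delta\xi\|$. By (8) there is an integer $K\ge1$ such that, for histories ending in the same shock,

$$|\Delta y_0|+|\Delta\gamma_0|\le K\|\Delta\xi\|.\tag{9}$$

After one more common shock, the distance between the two values of $\xi$ is

$$\theta\max\{|\Delta\gamma_0|,\ \|\Delta\xi\|\}.\tag{10}$$

Partition all histories into classes that have a common last shock and $\xi$-diameter at most $\varepsilon$. Let $P(\varepsilon)$ be the least number of classes. For large $\varepsilon$, $P(\varepsilon)\le|S|$.

By (9), each class splits into at most $K$ parts on which the current $\gamma$ varies by at most $\varepsilon$. By (10), appending a given shock to such a part produces a class of diameter at most $\theta\varepsilon$. These new classes cover every history except $s^0$. Thus

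$$P(\theta\varepsilon)\le|S|K\,P(\varepsilon)+1.$$

It follows that $P(\varepsilon)\le C\varepsilon^{-D_0}$ for $\varepsilon\le1$, where $D_0=\log(|S|K+1)/\log(1/\theta)$.

Within a class, (9) and (10) give $|y(w\sigma)-y(\tilde w\sigma)|\le K^{|\sigma|+1}\varepsilon$. Hence $N(n,\varepsilon)\le C(K^{n+1}/\varepsilon)^{D_0}$, so $D(y)\le D_0$. Theorem 1 completes the proof. ■

The lower bounds rest on the following lemma.

**Lemma 2.** *For each $r$ there is $\eta_r>0$ with the following property. Let $k$ be summable and of the form (3), and suppose the support of $\lambda$ has at least $r$ points above $1-\eta_r$. Put $\mathbf k_n=(k_n,\dots,k_{n+r-1})$. Then the set of all sums $\sum_{n\ge1}\pm\mathbf k_n$ has nonempty interior in $\mathbb R^r$.*

**Proof:** *Step 1: Nearly polynomial sequences.* All norms on the polynomials of degree less than $r$ are equivalent. Moreover, $T^{-1}\sum_{T\le i<2T}|P(i/T)|\to\int_1^2|P|$ uniformly on bounded sets of such polynomials. So there is $T\ge r$ such that

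$$2r\max_{0\le i<T}|p_i|\le\sum_{T\le i<2T}|p_i|\tag{11}$$

whenever $p_i$ is a polynomial in $i$ of degree less than $r$. These sequences are the solutions of the recurrence with characteristic polynomial $(\rho-1)^r$.

Now let $p_0,\dots,p_{2T-1}$ satisfy recurrences $\sum_{j=0}^rc_{ij}p_{i+j}=0$ for $0\le i<2T-r$. Suppose each $\sum_jc_{ij}\rho^j$ is monic with all its roots in $[(1-\eta)^r,1]$. Unless $p=0$, normalize $\max_{i<r}|p_i|=1$. As $\eta\to0$, the sequence becomes uniformly close to the polynomial sequence with the same first $r$ terms. Choose $\eta=\eta_r$ so small that all such sequences satisfy (11) with $r$ in place of $2r$.

*Step 2: The vectors $\mathbf k_n$ satisfy such recurrences.* We use three classical facts (Szegő (1975), Sections 2.2 and 3.3). First, by Heine's formula,

$$H_n:=\det(k_{n+i+j})_{0\le i,j<r}=\frac1{r!}\int(\rho_1\cdots\rho_r)^n\prod_{i<j}(\rho_i-\rho_j)^2\,d\lambda^{\otimes r}>0.$$

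Second, let $P_n(\rho)=\sum_jc_{nj}\rho^j$ be the monic polynomial of degree $r$ that is orthogonal to all lower degrees under $\rho^n\lambda(d\rho)$. Its roots lie in $[0,1]$. (If $\lambda$ consists of exactly $r$ atoms, they are the roots.) Third, the product of these roots is $H_{n+1}/H_n$.

By Heine's formula, $H_{n+1}/H_n$ converges to the essential supremum of $\rho_1\cdots\rho_r$ under $\prod_{i<j}(\rho_i-\rho_j)^2\,d\lambda^{\otimes r}$. This exceeds $(1-\eta_r)^r$. Each root is at least the product of all the roots. So for $n\ge n_0$, say, all roots of $P_n$ lie in $[(1-\eta_r)^r,1]$.

Orthogonality says that $\sum_jc_{nj}\mathbf k_{n+j}=0$. Step 1 therefore gives, for all $x\in\mathbb R^r$, $n\ge n_0$ and $0\le i<T$,

$$r\,|x\cdot\mathbf k_{n+i}|\le\sum_{T\le j<2T}|x\cdot\mathbf k_{n+j}|.\tag{12}$$

*Step 3: Rounding.* Let $Z_n=\{\sum_{0\le i<T}\theta_i\mathbf k_{n+i}:|\theta_i|\le1\}$, a compact symmetric convex set. The right side of (12) is the support function of $Z_{n+T}$. Hence $\mathbf k_{n+i}\in r^{-1}Z_{n+T}$.

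Each point of $Z_n$ has a representation with at most $r$ coefficients in $(-1,1)$: take an extreme point of the polytope of its representations. Rounding these coefficients to the nearest sign leaves an error in $Z_{n+T}$. Thus

$$Z_n\subset\Big\{\sum_{0\le i<T}\pm\mathbf k_{n+i}\Big\}+Z_{n+T}.$$

The sets $Z_n$ shrink to $\{0\}$, so iteration shows that every point of $Z_{n_0}$ is a sum $\sum_{n\ge n_0}\pm\mathbf k_n$. Since $H_{n_0}>0$, the set $Z_{n_0}$ has nonempty interior. Fixing the earlier signs only translates it. ■

**Proof of (ii) and (iii).** Extend $w=s^t$ by shocks equal to 1. By (2),

$$(a_{t+1},\dots,a_{t+r})=\text{constant}+\sum_{n=1}^{t+1}s_{t+1-n}\,\mathbf k_n.$$

Each shock equals $\tfrac32\pm\tfrac12$. The closure of these vectors over all histories thus contains a translate of $\{\tfrac12\sum_n\pm\mathbf k_n\}$. Under the hypothesis of Lemma 2, Lemma 1(ii) gives $D(a)\ge r$. This is the lower bound in (iii).

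If $k$ does not decay exponentially, the support of $\lambda$ accumulates at 1, so the hypothesis holds for every $r$. Then $D(a)=\infty$, and (ii) follows from Theorem 1 and Proposition 1.

For the upper bound in (iii), let $\lambda$ have masses $\lambda_i$ at $\rho_i$. Set $z^i_0=0$ and $z^i_{t+1}=\rho_i(z^i_t+\gamma_t)$. This process is bounded, and $\nu_j=\sum_i\lambda_i\rho_i^jz^i_t$. By (8), $y_t$ and $\gamma_t$ are Lipschitz functions of $z_t$ given $s_t$. ■

### Appendix C. Proof of Theorem 3

Write $\delta=\beta^M$. Terms $o(1)$ vanish as $\varepsilon\to0$.

**Step 1: Reduction to one vintage.** Let $B_t=b_{t+1}\mathrm E_tu'(c_{t+M})$, with $B_t=0$ for $t<0$. Constraint (4) becomes

$$R(c_t,g_t)=B_{t-M}\frac{u'(c_t)}{\mathrm E_{t-M}u'(c_t)}-\delta B_t.\tag{13}$$

It links only dates that are congruent modulo $M$. The problem therefore separates into $M$ classes of dates.

Fix a node at date $t-M$ and its $2^M$ successors at date $t$. Put $x=B_{t-M}/\varepsilon$, and let $x'$ be the vector of values of $B_t/\varepsilon$ at the successors. All of these lie in $[-1,1]$. For small $\varepsilon$, inverting $R(\cdot,g)$ turns (13) into a contraction on $\mathcal C^{2^M}$. So consumption is uniquely determined by $(x,x')$, and it is $C^3$ by the implicit function theorem. Feasible plans thus correspond exactly to adapted processes with values in $[-1,1]$.

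The ratio of marginal utilities in (13) tends to 1 in $C^2$ as a function of $(x,x')$. Hence $R/\varepsilon\to x-\delta x'$ in $C^2$. Also $\mathrm ER=\varepsilon(x-\delta\,\mathrm Ex')$ exactly.

Expand $W$ around $(0,\bar g)$. By the last identity, the term $W_R(0,\bar g)R$ telescopes to a constant in the expected discounted sum. Drop constants and divide by $\varepsilon^2W_{RR}<0$. Each class then minimizes $\mathrm E\sum_n\delta^nG_\varepsilon(x_n,x_{n+1})$, where

$$G_\varepsilon\to G_0(x,x')=\tfrac12\mathrm E(x+\theta s-\delta x')^2\quad\text{in }C^2,\qquad\theta=\tau W_{Rg}/W_{RR}.$$

After relabeling the shocks if necessary, $0<\theta<1$.

**Step 2: Convexity.** Let $\Delta_n$ be the difference between two feasible processes, possibly with different starting values. Define

$$Q=\mathrm E\sum_n\delta^n(\Delta_n-\delta\Delta_{n+1})^2=(1-\delta)\Delta_0^2+\mathrm E\sum_n\delta^{n+1}(\Delta_n-\Delta_{n+1})^2.\tag{14}$$

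The equality follows from $(a-\delta b)^2=(1-\delta)(a^2-\delta b^2)+\delta(a-b)^2$. The triangle inequality gives $Q\ge(1-\sqrt\delta)^2\,\mathrm E\sum_n\delta^n\Delta_n^2$. So the second derivative of total cost along the segment joining the two processes is at least $(1-o(1))Q$.

For small $\varepsilon$ the minimizer from each $x$ is therefore unique, and the minimal cost $J_\varepsilon(x)$ is convex. The problem is symmetric among successors with the same current shock. By uniqueness, the optimal rule has the form $x'=f^\varepsilon_s(x)$. This rule also applies at the first date of each class, because for $x=0$ the problem separates across successors.

By the maximum theorem, $f_s^\varepsilon$ is continuous and converges uniformly to $f_s^0$. The choice set does not depend on $x$. So the convex function $J_\varepsilon$ has a smooth upper support at every point, and $J_\varepsilon'(x)=\partial_xG_\varepsilon(x,f^\varepsilon(x))$. In particular, $J'_\varepsilon\to J_0'$ uniformly.

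**Step 3: The debt limit is reached.** In the limit problem, $f_s^0(x)=F(x+\theta s)$, where $F(p)$ minimizes $\frac12(p-\delta x')^2+\delta J_0(x')$ over $x'\in[-1,1]$.

The function $J_0$ is even. By (14), $J_0-(1-\delta)x^2/2$ is convex. As a minimum of affine functions, $J_0-x^2/2$ is concave. So the map $x'\mapsto\delta x'+J_0'(x')$ has slopes in $[1,1+\delta]$, and $F$ is its inverse, truncated at $\pm1$. Thus $F$ is odd and 1-Lipschitz, and

$$F(p)\ge\min\{1,\ p/(1+\delta)\}\qquad\text{for }p\ge0.\tag{15}$$

Let $r_s(x)=x+\theta s-\delta F(x+\theta s)$. It is strictly increasing in $x+\theta s$, so

$$J_0'(x)=\tfrac12\big(r_+(x)+r_-(x)\big)<r_+(x).$$

If $f^0_+(x)<1$, the first-order condition gives $r_+(x)\le J_0'(f_+^0(x))$, and hence $f_+^0(x)>x$. Therefore $f_+^0(x)>x$ for all $x<1$. Also $f_+^0(1)=1$, and the first-order inequality there, $J_0'(1)<r_+(1)$, is strict.

By the uniform convergence in Step 2, for small $\varepsilon$ we have $f_+^\varepsilon=1$ on a fixed neighborhood of 1. Outside it, $f_+^\varepsilon(x)-x$ is bounded below by a fixed positive number. So there is $T$, independent of $\varepsilon$, such that $T$ consecutive shocks $+1$ within a class take every $x$ to 1.

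**Step 4: Contraction.** The optimal processes from two starting values have $\Delta_T=0$ with probability at least $2^{-T}$. By (14) and Cauchy–Schwarz,

$$Q\ge\big(1-\delta+\delta^T2^{-T}/T\big)\Delta_0^2.$$

Averaging the two processes shows that $J_\varepsilon-\alpha x^2/2$ is convex, for some $\alpha>1-\delta$ independent of small $\varepsilon$.

Now compare the Kuhn–Tucker conditions for minimizing $G_\varepsilon(x,x')+\delta\,\mathrm EJ_\varepsilon(x')$ at two values of $x$. For each coordinate of $x'$, its change times the change in the corresponding partial derivative is nonpositive. This yields

$$(\delta+\alpha)\,|\Delta x'_s|\le|\Delta x|+o(1)\big(|\Delta x|+\max_{s'}|\Delta x'_{s'}|\big).$$

Since $\delta+\alpha>1$, both $f_+^\varepsilon$ and $f_-^\varepsilon$ are contractions for small $\varepsilon$, with some modulus $\phi<1$.

The state $z_t=(B_{t-1},\dots,B_{t-M})$ therefore has a Lipschitz transition. Consumption is a Lipschitz function $c_{s_t}(B_{t-M}/\varepsilon)$ of it. Hence $d(c)\le M$.

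**Step 5: The reachable states are dense in a cube.** By (15), $F(2\theta)>\theta$. Choose $\theta'\in(\theta,1)$ close enough to $\theta$ that $f_+^0(\theta')>\theta'$. We also have $f_+^0(-\theta')=F(\theta-\theta')<0$.

These strict inequalities, and their mirror images for $f_-^0$, persist for small $\varepsilon$. By the intermediate value theorem, the interval $I=[-\theta',\theta']$ satisfies

$$I\subset f_+^\varepsilon(I)\cup f_-^\varepsilon(I).$$

For every $n$, each $x\in I$ is thus the image of a point of $I$ under some sequence of $n$ shocks. The same shocks take any starting value to within $2\phi^n$ of $x$. The $M$ classes use disjoint dates, so their shocks can be chosen separately. The closure of the reachable values of $z_t/\varepsilon$ therefore contains $I^M$.

Finally, $R(c_+(x),\bar g+\varepsilon\tau s)/\varepsilon$, evaluated at the shock labeled $+1$, converges to $x-\delta F(x+\theta)$, which is strictly increasing. So for small $\varepsilon$ the continuous function $c_+$ is not constant on $I$.

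Extend each history by $M$ shocks $+1$. The closure of the resulting vectors of $M$ consumptions contains the nondegenerate cube $c_+(I)^M$. Lemma 1(ii) gives $D(c)\ge M$. Together with Step 4 and Theorem 1, $d(c)=D(c)=M$. ■
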